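\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem*{Th*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[Clifford orbits and their mean entanglement]{Multiqubit Clifford orbits and their mean entanglement: a discrete Lieb--Solovej theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the entanglement entropy of a pure $n$-qubit state averaged over its Clifford orbit. For every $n$ and every non-trivial bipartition we prove that this average is minimal if and only if the state is a stabilizer state. More generally, stabilizer states minimize the mean output entropy of every qubit stabilizer channel preceded by a uniformly random Clifford unitary. This is a finite-group counterpart of the Lieb--Solovej theorem on coherent states. It holds for the von Neumann entropy and for the Tsallis entropies of order $0<\alpha<2$, while it fails for $2<\alpha<3$ and for qudits of odd prime dimension. For equal halves, the largest possible mean entanglement deficit of a Clifford orbit tends to $0.8501\ldots$ bits as $n\to\infty$. The proof combines an exponential potential, a refinement of the Golden--Thompson inequality, and concave interpolation between flat spectra.

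\medskip
Keywords: Clifford group, stabilizer states, Wehrl entropy, Page curve, trace inequalities

MSC: 81P45, 81P40, 81R30, 94A17, 15A45
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A quantum system that is measured, or that loses one of its parts, generally acquires entropy. If the operation is preceded by a random symmetry of the system, the mean amount of this entropy depends only on the orbit of the input state. The orbit for which it is smallest may be regarded as the most classical one, and it is natural to ask which orbit that is.

For continuous symmetries the expected answer is the orbit of coherent states. For the Wehrl entropy it was confirmed by Lieb \cite{Lie78} in the case of the harmonic oscillator and by Lieb and Solovej \cite{LieSol14} in the case of spin. The latter authors proved more: coherent states minimize the output entropy of a family of channels with \textsl{quantum} output, of which the coherent state measurement is a limit. See \cite{Reu26} for an account of recent progress on other compact Lie groups.

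For finite groups the picture is different. S\l omczy\'nski and Szymusiak \cite{SloSzy16} minimized the entropy of all highly symmetric qubit POVMs. They found that the minimizers are the states orthogonal to those forming the POVM. Thus the analogue of Lieb's theorem holds for the octahedron but fails for the tetrahedron, a discrepancy which they left open for further study. Their method has since given exact minima for some exceptional measurements in higher dimensions, e.g.\ \cite{SzySlo16}, and bounds for designs \cite{Arn15}. The octahedron is, however, also the first member of an infinite family: it is the set of stabilizer states of one qubit, and its rotations form the Clifford group. Our aim is to show that this whole family obeys the entropy theorem in its stronger, channel form.

The essential case is the partial trace, where the problem is to find the least entangled Clifford orbit. The mean entanglement is known for Haar random states \cite{Pag93} and for random stabilizer states \cite{DahPle06,SmiLeu06}. For a general orbit one can compute polynomial quantities. Those of degree at most three do not depend on the orbit, because the Clifford group is a $3$-design \cite{Web16,Zhu17}. Those of higher degree detect non-stabilizerness \cite{Tir24} and are described by the Clifford commutant \cite{Bit25}. The entropy is not such a polynomial. The standard estimate through the mean purity bounds its deficit for equal halves by one bit, and we are not aware of an earlier determination of the optimal bound.

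We show that \textit{for any number of qubits and any non-trivial bipartition, the mean entanglement entropy over the Clifford orbit of a pure state is minimal if and only if it is a stabilizer state} (Theorem~\ref{main}). In other words, the Page curve of every other Clifford orbit lies strictly above the stabilizer one, except at the endpoints. We deduce that stabilizer states minimize the mean output entropy of every qubit stabilizer channel (Theorem~\ref{channels}). Both statements hold for the von Neumann entropy and for the Tsallis entropies of order $0<\alpha<2$. The channels with purely classical output are an elementary special case, included for completeness. Our contribution concerns quantum outputs.

The proof runs as follows. We write the entropy as an integral over $s>0$ of the potential $\tr(\I-e^{-s\rho})$, fix $s$, and discard the qubits one at a time. Each step consists of two additions of the form $X+Y$, where $Y$ is conjugated by a random Pauli operator. The potential of the sum lies between two extreme values, and the Golden--Thompson inequality bounds its mean. For stabilizer states only the extremes occur and the bound is attained. Hence a concave function of the potential can be estimated by its chord with no loss at the expected minimizers. We build such functions by backward induction and verify their concavity. Two finite-size effects remain. One is controlled by a remainder term in the Golden--Thompson inequality, which we derive from Lieb's triple matrix inequality. The other cancels on integration over $s$.

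Estimating from below by an interpolant that is exact at the expected minimizers is the principle of \cite{SloSzy16}. An exponential potential followed through successive random pairings was used, in a commutative setting, by Jaber, Kumar and Zuckerman \cite{JKZ25} to bound the maximal load in linear hashing, and we borrow this idea from them.

The paper is organized as follows. Sec.~\ref{STAB} recalls stabilizer states and channels. In Sec.~\ref{ENT} we define the mean output entropy, relate it to informational power and Wehrl entropy, and introduce the potential. Sec.~\ref{CONC} contains the scalar estimates and Sec.~\ref{STEP} the operator ones. The main theorems are proved in Sec.~\ref{GLOB}, and the minimum is evaluated in Sec.~\ref{PAGE}.

\section{Stabilizer states and stabilizer channels}\label{STAB}

Consider $n$ qubits and put $d=2^n$. The \textsl{Pauli operators} are the $d^2$ tensor products of the matrices $\I,\sigma_x,\sigma_y,\sigma_z$. For Hermitian $F$ they satisfy
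\begin{equation}\label{pauli}
\sum_P PFP=d\,(\tr F)\,\I,\qquad \sum_P(\tr PF)^2=d\tr F^2 .
\end{equation}
The \textsl{Clifford group} consists of the unitaries, taken modulo phases, that permute the signed Pauli operators by conjugation. It acts transitively on the signed Pauli operators other than $\pm\I$, and it contains the permutations of qubits and the controlled Pauli gates. Throughout, $C$ denotes a uniformly random Clifford unitary.

A \textsl{stabilizer projection} is a non-zero product of commuting projections $(\I\pm P)/2$, and a \textsl{stabilizer state} is a stabilizer projection of rank one. Stabilizer states form a single Clifford orbit. Their marginals are multiples of stabilizer projections, and a Pauli measurement takes them to stabilizer states. By \eqref{pauli}, a pure state $\psi$ (always viewed as a projection) is a stabilizer state if and only if
\begin{equation}\label{char}
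\tr P\psi\in\{-1,0,1\}\quad\text{for every Pauli operator }P .
\end{equation}

By a \textsl{stabilizer channel} we mean a map that appends qubits in the state $|0\rangle$, applies a Clifford unitary, and discards some qubits. For $k+m\le n$, let $\Phi_{k,m}$ be the channel that measures the first $m$ qubits in the computational basis and stores the results, keeps the next $k$ qubits, and discards the rest. These examples are exhaustive, by the following result.

\begin{Th*}[Bravyi, Fattal and Gottesman \cite{BFG06}]
Every pure tripartite stabilizer state can be transformed, by Clifford unitaries acting within each party, into a tensor product of GHZ states, Bell pairs and one-qubit states.
\end{Th*}

Apply this to the purified Choi state of a stabilizer channel $\Phi$, shared by the reference, the output and the environment. The reference is maximally mixed, so each of its qubits belongs to a Bell pair or to a GHZ state. Hence
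\begin{equation}\label{normal}
\Phi(\rho)=V\big(\Phi_{k,m}(C_0\rho C_0^*)\otimes\omega\big)V^*
\end{equation}
for some $k,m$, Clifford unitaries $C_0,V$, and a fixed state $\omega$.

\section{Mean output entropy}\label{ENT}

\subsection{Definition}
For $\alpha>0$, $\alpha\ne1$, the \textsl{Tsallis entropy} of a state is $S_\alpha(\rho):=(1-\tr\rho^\alpha)/(\alpha-1)$, and $S_1(\rho):=-\tr\rho\ln\rho$ is the von Neumann entropy. The \textsl{mean output entropy} of a channel $\Phi$ is
\[
\overline S_\alpha(\rho,\Phi):=\E\,S_\alpha\big(\Phi(C\rho C^*)\big).
\]
It is concave in $\rho$ and constant on Clifford orbits. For pure $\psi$, the number $\overline S_\alpha(\psi,\Phi_{k,0})$ is the mean entanglement between $k$ qubits and the other $n-k$, and it is unchanged under $k\mapsto n-k$. As a function of $k$, for $\alpha=1$, it is the \textsl{Page curve} of the orbit.

\subsection{Relation to informational power and Wehrl entropy}\label{REL}
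Let $\widehat\Phi_{k,m}$ be the channel that draws $C$ and outputs both the label $C$ and the state $\Phi_{k,m}(C\rho C^*)$. A Clifford orbit averages to the maximally mixed state, where $\overline S_1$ takes its largest value. Therefore the Holevo capacity of this channel is
\begin{equation}\label{holevo}
\chi(\widehat\Phi_{k,m})=(k+m)\ln2-\min_\rho\overline S_1(\rho,\Phi_{k,m}).
\end{equation}
For $m=n$ this is the informational power of the POVM formed by all stabilizer states, and $\overline S_1(\cdot,\Phi_{0,n})$ is the generalized Wehrl entropy of \cite{SloSzy16} for the Clifford group. The channels with $k>0$ play the role of the quantum channels in \cite{LieSol14}.

\subsection{Entropy in the exponential representation}
Put $f(a):=(1-e^{-a})/a$ and $f(0):=1$. For a matrix $X\ge0$ define
\[
\Lambda(X):=\tr(\I-e^{-X}),\qquad \xi(X):=\frac{\Lambda(X)}{\tr X}=\frac{\tr Xf(X)}{\tr X}\quad(X\neq0).
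\]
We call $\xi$ the \textsl{potential}.

\begin{lemma}\label{integral}
For $0<\alpha<2$ there is $c_\alpha>0$ such that for all states $\rho,\rho'$
\[
\int_0^\infty\big(\xi(s\rho)-\xi(s\rho')\big)s^{-\alpha}\,ds=c_\alpha\big(S_\alpha(\rho)-S_\alpha(\rho')\big),
\]
and the integral converges absolutely.
\end{lemma}

\begin{proof}
The number $c_\alpha:=-\int_0^\infty f'(s)s^{1-\alpha}ds$ is finite and positive. Since $f'<0$, Tonelli's theorem gives $\int_0^\infty(f(sx)-f(s))s^{-\alpha}ds=c_\alpha\int_x^1u^{\alpha-2}du$ for $0<x\le1$. Multiply by $x$, sum over the non-zero eigenvalues $x$ of each state, and subtract.
\end{proof}

For $X,Y\ge0$ we shall use the inequalities
\begin{gather}
\tfrac12\big(\Lambda(2X)+\Lambda(2Y)\big)\le\Lambda(X+Y)\le\Lambda(X)+\Lambda(Y),\label{range}\\
\Lambda(X+Y)\ge\Lambda(X)+\Lambda(Y)-\tr(\I-e^{-X})(\I-e^{-Y}).\label{GT}
\end{gather}
They are, in turn, the concavity of $\Lambda$, Rotfel'd's subadditivity theorem for the concave function $1-e^{-x}$, and the Golden--Thompson inequality $\tr e^{-X-Y}\le\tr e^{-X}e^{-Y}$; see \cite{Bha97,Car10}. Equality holds in \eqref{GT} if $X$ and $Y$ commute.

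\section{Concave interpolation between flat spectra}\label{CONC}

\subsection{The doubling map}
A matrix whose non-zero eigenvalues all equal $a$ has potential $f(a)$. Accordingly, we parametrize $x\in[0,1)$ by $x=f(a)$, $a\in(0,\infty]$. The function $r\mapsto r(1-e^{-1/r})$ is a concave increasing diffeomorphism of $[0,\infty)$ onto $[0,1)$, so $1/a$ is a smooth, increasing and convex function of $x$. Define the \textsl{doubling map} by $h(f(a)):=f(2a)$, and let $h_i$ be its $i$-th iterate. Then
\begin{equation}\label{h}
h(x)=\tfrac12x(1+e^{-a})\ge\tfrac12x,\qquad x-h(x)=\tfrac12ax^2 .
\end{equation}

\begin{lemma}\label{hlemma}
On $[0,1)$ we have $1/2\le h'\le2$, $0\le h''\le8/3$ and $h'''\ge0$.
\end{lemma}

\begin{proof}
Put $u=e^a-1$, $v=u-a$ and $w=u^2-2v$. Then $dv/da=u$ and $dw/da=2u^2$, so $v,w>0$. Differentiation gives
\begin{equation}\label{hder}
h'=\frac{e^{2a}-1-2a}{2e^av},\qquad h''=\frac{a^3w}{2v^3}.
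\end{equation}
Thus $h'''\ge0$ is equivalent to $3/a+2u^2/w\le3u/v$, that is, to the non-negativity of
\begin{multline*}
3w(au-v)-2avu^2=(a-3)e^{3a}+(2a^2-6a+15)e^{2a}\\+(2a^2-3a-21)e^a+2a^2+8a+9 .
\end{multline*}
The coefficient of $a^j/j!$ in this function is zero for $j\le2$. For $j\ge3$ it equals
\[
3^{j-1}(j-9)+2^{j-1}(j^2-7j+30)+2j^2-5j-21 .
\]
This is $0,0,0,60,504,2744$ for $j=3,\dots,8$, and is clearly positive for $j\ge9$. The other claims follow from $h'(0)=1/2$ and from the limits $h'\to2$, $h''\to8/3$ as $a\to0$.
\end{proof}

Since $h$ is convex, Jensen's inequality gives
\begin{equation}\label{jensen}
\xi(2X)\ge h(\xi(X)),
\end{equation}
with equality if $X$ is a multiple of a projection.

\subsection{The difference operator}
Fix $s>0$ and let $I:=[0,f(s)]$. On $I$ we have
\begin{equation}\label{onI}
a\ge s,\qquad s\,h(x)<1/2 .
\end{equation}
For $V\in C^2(I)$ and $\eta\ge0$ put
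\begin{equation}\label{delta}
(\Delta V)(x):=\frac{V(x)-V(h(x))}{a}=\frac{x^2}{2}\,V[h(x),x],\qquad T_\eta V:=V-\eta\Delta V,
\end{equation}
where $V[x',x]$ is the slope of the chord of $V$ between $x'$ and $x$. For $\eta\le s$, the operator $T_\eta$ describes doubling $a$ with probability $\eta/a$. The operators $T_\eta$ commute. Let $Y_j:=\Delta^j\id$, so that $Y_1=x^2/2$ and $Y_2=x^2(x+h)/4$.

\begin{lemma}\label{blemma}
We have $aY_2''\le b:=2.44$.
\end{lemma}

\begin{proof}
We have $4aY_2''=(1-e^{-a})J(a)$, where $J:=6+2h/x+4h'+xh''$. By \eqref{h} and Lemma~\ref{hlemma}, $J$ decreases in $a$. Its values, computed from \eqref{h} and \eqref{hder} and rounded up, are listed in Tab.~\ref{Jtab}. For consecutive nodes $a<a'$ one reads off $(1-e^{-a'})J(a)\le9.76$, and beyond the last node $J\le9.63$.
\end{proof}

\begin{table}[h]
\caption{Upper bounds for $J$.}\label{Jtab}
\centering\footnotesize
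\begin{tabular}{c|ccccccccccc}
\hline
$e^a$&1&2&3&4&5&6&7&9&12&20&30\\
$J$&18.67&14.37&12.84&12.03&11.53&11.19&10.94&10.59&10.27&9.85&9.63\\
\hline
\end{tabular}
\end{table}

Write $\|V\|:=\sup_I|V''|$.

\begin{lemma}\label{oplemma}
Let $V\in C^2(I)$ and $V(0)=V'(0)=0$.
\begin{enumerate}
\item If $0\le V''\le M$ on $[0,x]$, then $-4M\le a(\Delta V)''(x)-V''(x)\le(3+b)M$.
\item $\|T_\eta V\|\le(1+9\eta/s)\|V\|$ for $0\le\eta\le s$, and $\|V\circ h_2\|\le45\|V\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Regard $q:=1/a$ as a function of $x$. By \eqref{h}, $(q\cdot(x-h))''=1$. Using this identity we get
\begin{align*}
(\Delta V)''={}&q\big(V''(x)-h'^2V''(h)\big)+V'(h)+2q'\big(V'(x)-V'(h)\big)\\
&+q''\big(V(x)-V(h)-V'(h)(x-h)\big).
\end{align*}
The last three terms are non-negative and $h'^2\le4$, which gives the lower bound. The upper bound is the lower bound for $MY_1-V$ combined with Lemma~\ref{blemma}.

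(2) Splitting $V''$ into its positive and negative parts, we obtain from (1) that $\Omega:=a(\Delta V)''-V''$ satisfies $|\Omega|\le(7+b)\|V\|\le10\|V\|$. Now use $(T_\eta V)''=(1-\eta/a)V''-(\eta/a)\Omega$. Finally, Lemma~\ref{hlemma} gives $\|V\circ h\|\le(4+8/3)\|V\|$, and $(20/3)^2<45$.
\end{proof}

For $0<\Gamma\le s$ define $W_0:=\id$ and $W_p:=T_{\Gamma/2}T_{\Gamma/4}\cdots T_{\Gamma/2^p}\,\id$.

\begin{proposition}\label{W}
For $p\ge1$ we have $\kappa_p\Gamma\le-W_p''\le(1-2^{-p})\Gamma$ on $I$, where
\[
\kappa_p:=(1-2^{-p})\Big(1-\frac b3(1-2^{1-p})\Big).
\]
In particular $\kappa_3>0.341$, $\kappa_5>0.23$, and $\kappa_p\ge1-b/3>0.18$ for all $p\geq1$.
\end{proposition}

\begin{proof}
We have $\Delta h_i=2^{i-1}h_i^2$ and $\Delta(UV)=(\Delta U)V+(U\circ h)\Delta V$. Hence $Y_j$ is a homogeneous polynomial of degree $j+1$ in $h_0=\id,h_1,h_2,\dots$ with non-negative coefficients. By Lemma~\ref{hlemma}, $Y_j''$ is non-negative and non-decreasing. So Lemma~\ref{oplemma}(1) with $M=Y_j''(x)$ gives $aY_{j+1}''\le(4+b)Y_j''\le7Y_j''$ for $j\ge1$.

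Let $e_j$ be the elementary symmetric polynomials in $2^{-1},\dots,2^{-p}$. By the $q$-binomial theorem, $e_{j+1}/e_j=(1-2^{j-p})/(2^{j+1}-1)$. Now
\[
-W_p''=t_1-t_2+t_3-\cdots,\qquad t_j:=\Gamma^je_jY_j''\ge0 .
\]
Since $\Gamma\le a$, we have $t_{j+1}\le t_j$ for $j\ge2$. Thus $t_1-t_2\le-W_p''\le t_1$, where $t_1=\Gamma e_1$ and $t_2\le b\,\Gamma e_2$. The uniform bound holds because $\kappa_p$ is a concave function of $2^{-p}\in[0,1/2]$.
\end{proof}

\section{Discarding a single qubit}\label{STEP}

In this section $A\ge0$ is a $d\times d$ matrix of rank at most $r\le d$ and trace $t=rs$. By the concavity of $1-e^{-x}$, we have $\xi(A)\in I$. We abbreviate
\[
\xi:=\xi(A),\qquad\xi_2:=\xi(2A),\qquad\xi_4:=\xi(4A).
\]

\subsection{A remainder in the Golden--Thompson inequality}
We need the following result.

\begin{Th*}[Lieb {\cite[Theorem 7]{Lie73}}]
For Hermitian matrices $X,Y,W$,
\[
\tr e^{X+Y-W}\le\int_0^\infty\tr\big(e^X(e^W+\tau)^{-1}e^Y(e^W+\tau)^{-1}\big)\,d\tau .
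\]
\end{Th*}

Let $Z$ be a Hermitian unitary. The matrix $B:=A+ZAZ$ splits into blocks $B_\pm$ on the eigenspaces of $Z$. Put $F:=\I-e^{-A}$, $\zeta:=\xi(B)$, and
\[
g:=\frac{\tr FZFZ}{2t}-(\xi-\zeta),\qquad y:=\frac{\tr Z(\I-e^{-B})}{2t},\qquad y_0:=\frac{\tr Z(\I-e^{-2A})}{2t}.
\]
By \eqref{range}, \eqref{GT} and \eqref{jensen},
\begin{equation}\label{order}
h(\xi)\le\xi_2\le\zeta\le\xi,\qquad g\ge0 .
\end{equation}
The number $y$ measures the imbalance of the blocks, since $\Lambda(B_\pm)=t(\zeta\pm y)$. The next lemma will allow us to replace it by $y_0$, which is linear in $Z$.

\begin{lemma}\label{imbalance}
We have $y^2\le2(\xi-\zeta)(1/s-\zeta)$ and $(y-y_0)^2\le2g\,(\zeta-\xi_2)$.
\end{lemma}

\begin{proof}
The block $B_\pm$ has the same non-zero eigenvalues as $A\pm A^{1/2}ZA^{1/2}$. Restrict these two matrices to an $r$-dimensional subspace containing the range of $A$. There the traces of their negative exponentials are $N_\pm:=r-\Lambda(B_\pm)$. The convexity of $X\mapsto\ln\tr e^X$ gives $r-\Lambda(A)\le\sqrt{N_+N_-}$, and hence
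\[
2t(\xi-\zeta)=N_++N_--2(r-\Lambda(A))\ge\big(\sqrt{N_+}-\sqrt{N_-}\big)^2 .
\]
Also $(\sqrt{N_+}+\sqrt{N_-})^2\le2(N_++N_-)=4t(1/s-\zeta)$. Since $2ty=N_--N_+$, the first inequality follows.

For the second, write $E:=e^{-A}$ in blocks with respect to $Z$. With the Hilbert--Schmidt norm $\|\cdot\|_2$, put
\[
\nu:=\|E_{+-}\|_2^2,\qquad\mu_\pm:=\|E_{\pm\pm}\|_2^2-\tr e^{-B_\pm},\qquad\mu:=\mu_++\mu_- .
\]
Then
\[
2tg=\tr EZEZ-\tr e^{-B}=\mu-2\nu,\quad 2t(\zeta-\xi_2)=\mu+2\nu,\quad 2t(y-y_0)=\mu_+-\mu_- .
\]
Lieb's theorem with $X=-A$, $Y=-ZAZ$ and $W=-uZ$, where $u\ne0$ is real, reads
\[
e^u\mu_++e^{-u}\mu_-\ge2\nu\,\frac{u}{\sinh u}\ge\frac{2\nu}{\cosh u}.
\]
Multiplying by $2\cosh u$ we get $\mu+e^{2u}\mu_++e^{-2u}\mu_-\ge4\nu$ for all $u$. So $\mu_\pm\ge0$ and $\mu+2\sqrt{\mu_+\mu_-}\ge4\nu$. It follows that
\[
16\nu^2\le2\mu^2+8\mu_+\mu_-=4\mu^2-2(\mu_+-\mu_-)^2,
\]
that is, $(\mu_+-\mu_-)^2\le2(\mu-2\nu)(\mu+2\nu)$.
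\end{proof}

\subsection{The one-step inequality}
Now let $d$ be a power of two, and assume that $\gamma:=r/d\le1/4$. Put
\[
\eta:=\gamma s=t/d,\qquad A':=2\tr_1(CAC^*),
\]
where $\tr_1$ is the partial trace over the first qubit.

Let $G\in C^2(I)$ satisfy $G(0)=0$ and $G'(0)=1$, and put $H:=T_{2\eta}G$. We call $G$ \textsl{admissible} for $\gamma$ if there are constants $K,L,M$ and $\theta\in[4\gamma,2]$ such that
\begin{gather}
0\le-G''\le L\le 4s/3,\qquad K\le-H''\le M\quad\text{on }I,\label{adm1}\\
2\eta\theta+6\gamma L\le K,\qquad 4\gamma<\theta\Big(2-\frac{3M}{2s}\Big).\label{adm2}
\end{gather}

\begin{proposition}\label{onestep}
If $G$ is admissible for $\gamma$, then
\begin{equation}\label{stepineq}
(d^2-1)\,\E\,G(\xi(A'))\ge d^2(T_\eta T_{2\eta}G)(\xi)+(\id-G)(h_2(\xi))-\xi_4 .
\end{equation}
Equality holds if $A$ is a multiple of a stabilizer projection. The inequality is strict if $g>0$ for some Pauli operator $Z$.
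\end{proposition}

\begin{proof}
Write $h$ for $h(\xi)$ and $h_2$ for $h_2(\xi)$ when no argument is shown. Put
\[
\sigma(x):=G[h(x),x],\qquad\sigma_0:=\sigma(h),\qquad\beta:=H[h,\xi],
\]
so that $H(x)=G(x)-\eta x^2\sigma(x)$. By \eqref{h}, \eqref{onI} and \eqref{adm1}, we have $1\ge\sigma(x)\ge1-\frac32Lh(x)\ge0$. From $\sigma(x)=\int_0^1G'(\tau x+(1-\tau)h(x))\,d\tau$ and $h'\le2$ we get $0\le-\sigma'\le\frac32L$. In the same way $\beta\ge1-\frac32Mh$. Since $0<sh<1/2$, the conditions on $\theta$ imply
\begin{equation}\label{c}
c:=\beta-\frac{4\gamma}{\theta}(1-sh)>0 .
\end{equation}
Indeed, the resulting lower bound for $c$ is affine in $sh$, non-negative at $0$ and positive at $1/2$.

\smallskip
\textsl{Step 1 (merging the blocks).} Let $Z:=C^*(\sigma_z\otimes\I)C$. It is uniformly distributed over the signed Pauli operators other than $\pm\I$. Identify $B_\pm$ with the diagonal blocks of $CBC^*$. Without changing the law of $C$, we may follow it by the gate $R$ controlled by the first qubit, where $R$ is an independent uniformly random Pauli operator on the other qubits. Then $A'=B_++RB_-R$.

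By \eqref{range} and \eqref{jensen}, $h(\zeta)\le\xi(A')\le\zeta$. By \eqref{GT} and \eqref{pauli},
\[
\zeta-\E_R\,\xi(A')\le\frac1{2t}\cdot\frac{\Lambda(B_+)\Lambda(B_-)}{d/2}=\eta(\zeta^2-y^2).
\]
The concave function $G$ lies above its chord, whose slope is $\sigma(\zeta)\ge0$. Hence
\begin{equation}\label{s1}
\E_R\,G(\xi(A'))\ge H(\zeta)+\eta\sigma(\zeta)y^2 .
\end{equation}

\smallskip
\textsl{Step 2 (a lower bound quadratic in $Z$).} Put $\Theta:=(\xi-\zeta)(\zeta-h)\ge0$. By \eqref{order} and \eqref{adm1},
\[
H(\zeta)\ge H(\xi)-\beta(\xi-\zeta)+\tfrac12K\Theta .
\]
Lemma~\ref{imbalance} and the bound on $\sigma'$ give $\eta(\sigma_0-\sigma(\zeta))y^2\le3\gamma L\Theta$. The same lemma and the inequality of arithmetic and geometric means give
\begin{align*}
y_0^2-y^2&\le2|y|\,|y-y_0|+(y-y_0)^2\\
&\le\theta(\xi-\zeta)(\zeta-\xi_2)+\frac{4g}{\theta}\Big(\frac1s-\zeta\Big)+2g(\zeta-\xi_2)
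\le\theta\Theta+\frac{4g}{\theta}\Big(\frac1s-h\Big),
\end{align*}
where we used $\theta\le2$ and $\xi_2\ge h$. As $0\le\sigma_0\le1$, it follows from \eqref{adm2} and \eqref{c} that
\[
\eta\sigma_0y_0^2-\eta\sigma(\zeta)y^2\le(\eta\theta+3\gamma L)\Theta+\frac{4\gamma}{\theta}(1-sh)g\le\tfrac12K\Theta+(\beta-c)g .
\]
Consequently,
\begin{equation}\label{s2}
H(\zeta)+\eta\sigma(\zeta)y^2\ge H(\xi)-\beta\,\frac{\tr FZFZ}{2t}+\eta\sigma_0y_0^2+cg .
\end{equation}

\smallskip
\textsl{Step 3 (averaging over $Z$).} From \eqref{pauli} and $\tr(\I-e^{-X})^2=2\Lambda(X)-\Lambda(2X)$ we obtain
\[
(d^2-1)\,\E\,\frac{\tr FZFZ}{2t}=\frac{d^2\eta\xi^2}{2}-(\xi-\xi_2),\qquad
(d^2-1)\,\E\,\eta y_0^2=\xi_2-\xi_4-\eta\xi_2^2 .
\]
Since $(T_\eta H)(\xi)=H(\xi)-\beta\eta\xi^2/2$, inequalities \eqref{s1} and \eqref{s2} yield
\begin{multline}\label{s3}
(d^2-1)\big(\E\,G(\xi(A'))-c\,\E g\big)\\
\ge d^2(T_\eta H)(\xi)-H(\xi)+\beta(\xi-\xi_2)+\sigma_0(\xi_2-\eta\xi_2^2-\xi_4).
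\end{multline}

Next, $\eta\xi^2/(\xi-h)=2\eta/a\le1$ and $\sigma(\xi)\le\sigma_0$, so
\[
\beta=\Big(1-\frac{\eta\xi^2}{\xi-h}\Big)\sigma(\xi)+\frac{\eta h^2}{\xi-h}\,\sigma_0\le\sigma_0\big(1-\eta(\xi+h)\big).
\]
Hence replacing $\xi_2$ by $h$ lowers the right-hand side of \eqref{s3} by
\[
(\xi_2-h)\big(\sigma_0(1-\eta(\xi_2+h))-\beta\big)\ge0 .
\]
Moreover, $\xi_4\ge h_2$ by \eqref{jensen}, so $-\sigma_0\xi_4\ge-\sigma_0h_2+h_2-\xi_4$. Finally,
\[
\beta(\xi-h)+\sigma_0(h-\eta h^2-h_2)=\big(H(\xi)-H(h)\big)+\big(H(h)-G(h_2)\big).
\]
Inserting these three facts into \eqref{s3} proves \eqref{stepineq}, with the additional term $(d^2-1)c\,\E g$ on the right. This also gives the claim on strictness.

\smallskip
\textsl{Step 4 (equality).} Let $A$ be a multiple of a stabilizer projection. Then $\xi_2=h$ and $\xi_4=h_2$. Either $ZAZ=A$, in which case $\zeta=h$ and $y=y_0$, or $ZAZ$ is orthogonal to $A$, in which case $\zeta=\xi$ and $y=y_0=0$. In both cases $g=0$ and \eqref{s2} is an equality.

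In both cases $B$ is a multiple of a stabilizer projection whose generators commute with $Z$. So $B_+$ and $RB_-R$ are the same multiple of products of projections $(\I\pm P)/2$, with the same commuting operators $P$ and possibly different signs. They are therefore equal or orthogonal. Thus \eqref{GT} is an equality and $\xi(A')\in\{h(\zeta),\zeta\}$, so \eqref{s1} is an equality too.
\end{proof}

\section{Global minima of the mean output entropy}\label{GLOB}

\subsection{The comparison functions}
Fix $1\le k\le n/2$, $s>0$ and $0<\lambda<4$. Put $\Gamma:=4^ks/2^n\le s$, and for $0\le i<k$ let
\[
d_i:=2^{n-i},\qquad\gamma_i:=2^i/d_i,\qquad\eta_i:=\gamma_is .
\]
Define $G_k:=\id$ and, going backwards,
\begin{equation}\label{Gdef}
(d_i^2-\lambda)\,G_i:=d_i^2\,T_{\eta_i}T_{2\eta_i}G_{i+1}+(\id-G_{i+1})\circ h_2-\lambda\,\id .
\end{equation}
These functions are smooth on $I$, with $G_i(0)=0$ and $G_i'(0)=1$.

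\begin{proposition}\label{admissible}
For $0\le i<k$ the function $G_{i+1}$ is admissible for $\gamma_i$.
\end{proposition}

\begin{proof}
Let $j:=k-i$. Then $\eta_i=4^{-j}\Gamma$, $\gamma_i\le4^{-j}$ and $d_i\ge2^{k+j}$. We distinguish three cases.

\smallskip
\textsl{Case I ($j=1$).} Here $G=\id$ and $H=x-\eta_ix^2$. Take $L=0$, $K=M=2\eta_i\le s/2$ and $\theta=1$.

\smallskip
\textsl{Case II ($j=2$).} Here $k\ge2$, so $d_{k-1}\ge8$. We have
\[
G=zW_2-(z-1)\,\id,\qquad z:=\frac{d_{k-1}^2}{d_{k-1}^2-\lambda}\in\Big[1,\frac{16}{15}\Big],
\]
and $-H''=-zW_3''-(z-1)\Gamma/8$. By Proposition~\ref{W}, \eqref{adm1} holds with
\[
L=\tfrac34z\Gamma,\qquad K=(0.125+0.216z)\Gamma,\qquad M=0.925\,\Gamma .
\]
Take $\theta=5/12$. Then \eqref{adm2} follows from $\frac5{96}+\frac9{32}z\le0.125+0.216z$, valid for $z\le1.1$, and from $\frac14<\frac5{12}\cdot0.6125$.

\smallskip
\textsl{Case III ($j\ge3$).} Here $k\ge3$. Put $E_l:=G_{k-l}-W_{2l}$ and $x_l:=\|E_l\|/\Gamma$. With $d=d_{k-l}$ and $\eta=\eta_{k-l}$, the recursion \eqref{Gdef} becomes
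\[
(d^2-\lambda)E_l=d^2\,T_\eta T_{2\eta}E_{l-1}+\lambda(W_{2l}-\id)+(\id-W_{2l-2}-E_{l-1})\circ h_2,
\]
where $E_0=0$. Lemma~\ref{oplemma}(2) and Proposition~\ref{W} give $x_1\le3/(4^{k+1}-4)$ and
\[
x_l\le\frac{(1+9\cdot4^{-l})(1+18\cdot4^{-l})}{1-4^{1-k-l}}\,x_{l-1}+\frac{4+45(1-4^{1-l}+x_{l-1})}{4^{k+l}-4}.
\]

If $k=3$, then $j=3$, and we find $x_1<0.012$ and $x_2<0.078$. Hence $\|T_{2\eta_i}E_2\|\le\frac{41}{32}x_2\Gamma<0.1\,\Gamma$.

If $k\ge4$, then $x_1<0.003$ and $x_2<0.02$. The product over $l\ge3$ of the first fractions is less than $1.8$. The sum over $l\ge3$ of the second fractions is less than $0.005$ as long as $x_{l-1}\le0.1$. By induction, both $\|E_{j-1}\|$ and $\|T_{2\eta_i}E_{j-1}\|$ are at most $1.8\cdot0.025\,\Gamma<0.05\,\Gamma$.

Now $G=W_{2j-2}+E_{j-1}$ and $H=W_{2j-1}+T_{2\eta_i}E_{j-1}$. In both situations Proposition~\ref{W} shows that \eqref{adm1} holds with $K=0.13\,\Gamma$ and $L=M=1.1\,\Gamma$. Take $\theta=3/16$. Then \eqref{adm2} follows from $\frac3{512}+\frac{6.6}{64}<0.13$ and $\frac1{16}<\frac3{16}\cdot0.35$.
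\end{proof}

\subsection{The main theorems}

\begin{theorem}\label{main}
Let $0<k<n$ and $0<\alpha<2$. If $\psi$ is a pure $n$-qubit state and $\psi^0$ is an $n$-qubit stabilizer state, then
\[
\overline S_\alpha(\psi,\Phi_{k,0})\ge\overline S_\alpha(\psi^0,\Phi_{k,0}),
\]
with equality if and only if $\psi$ is a stabilizer state.
\end{theorem}

\begin{proof}
By symmetry we may assume $k\le n/2$. Stabilizer states form one orbit, so it suffices to prove strict inequality when $\psi$ is not a stabilizer state.

For $0\le i\le k$ let $\rho_i$ be obtained from $C\psi C^*$ by discarding the first $i$ qubits. It is a $2^{n-i}\times2^{n-i}$ matrix of rank at most $2^i$, and $\overline S_\alpha(\psi,\Phi_{k,0})=\E S_\alpha(\rho_k)$. Put $A_i:=2^is\rho_i$, and define $\rho_i^0$ and $A_i^0$ in the same way from $\psi^0$. Take $\lambda:=4^{\alpha-1}$ in \eqref{Gdef}, and let
\[
D_i(s):=\E\,\xi(A_i)-\E\,\xi(A_i^0),\qquad U_i(s):=\E\,G_i(\xi(A_i))-\E\,G_i(\xi(A_i^0)).
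\]
Then $U_0=0$ and $U_k=D_k$.

The law of $A_i$ is invariant under the Clifford group of the remaining qubits. So $A_{i+1}$ has the law of the matrix $A'$ built from $A=A_i$ with an independent Clifford unitary. By Proposition~\ref{admissible} we may apply Proposition~\ref{onestep} with $r=2^i$ and $G=G_{i+1}$. In view of \eqref{Gdef}, it gives
\[
(d_i^2-1)\,\E\,G_{i+1}(\xi(A_{i+1}))\ge(d_i^2-\lambda)\,\E\,G_i(\xi(A_i))+\lambda\,\E\,\xi(A_i)-\E\,\xi(4A_i).
\]
For $A_i^0$ this is an equality. Subtracting, we get
\begin{equation}\label{Urec}
(d_i^2-1)U_{i+1}(s)\ge(d_i^2-\lambda)U_i(s)+\lambda D_i(s)-D_i(4s).
\end{equation}

For $i=0$ the inequality is strict. Indeed, by \eqref{char} there is a Pauli operator $Z$ such that $\tau:=\tr Z\rho_0$ satisfies $0<|\tau|<1$. For $A=s\rho_0$ the non-zero eigenvalues of $B$ are $s(1\pm\tau)$, and therefore
\[
sg=e^{-s}\big(\tau^2(\cosh s-1)-(\cosh\tau s-1)\big)>0 .
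\]
Iterating \eqref{Urec}, we find constants $w_i>0$, independent of $s$, such that
\[
D_k(s)>\sum_{i=0}^{k-1}w_i\big(\lambda D_i(s)-D_i(4s)\big)\qquad\text{for every }s>0 .
\]
Multiply by $s^{-\alpha}$ and integrate. By Lemma~\ref{integral} all the integrals converge absolutely. Each term on the right integrates to zero, because $\lambda=4^{\alpha-1}$. The left-hand side integrates to $c_\alpha2^{k(\alpha-1)}\big(\E S_\alpha(\rho_k)-\E S_\alpha(\rho_k^0)\big)$, which is thus positive.
\end{proof}

Letting $\alpha\to0$ we obtain the following.

\begin{corollary}
For every bipartition of $n$ qubits, stabilizer states minimize, among pure states, the Schmidt rank averaged over the Clifford orbit.
\end{corollary}

It remains to include measurements. This needs only the chain rule and the decomposition of a random Clifford measurement into successive random Pauli measurements, which was used for the Fisher information in \cite{LiLiu26}.

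\begin{theorem}\label{channels}
Let $\Phi$ be a stabilizer channel on $n$ qubits and let $0<\alpha<2$. Then stabilizer states minimize $\overline S_\alpha(\cdot,\Phi)$ over all states. They are the only minimizers, unless $m=0$ and $k\in\{0,n\}$ in \eqref{normal}, in which case the function is constant on pure states.
\end{theorem}

\begin{proof}
Since $S_\alpha(\rho\otimes\omega)=S_\alpha(\omega)+(\tr\omega^\alpha)S_\alpha(\rho)$, we may assume that $\Phi=\Phi_{k,m}$. Consider first a pure state $\psi$. For $m=0$ the claim is either trivial or Theorem~\ref{main}. We proceed by induction on $m$.

Measuring the first qubit of $C\psi C^*$ leaves pure states $\psi_\pm$ of $n-1$ qubits, with probabilities $p_\pm=(1\pm\tau)/2$. Here $\E\tau^2=1/(2^n+1)$ by \eqref{pauli}. Let $v$ be the value of $\overline S_\alpha(\cdot,\Phi_{k,m-1})$ at a stabilizer state of $n-1$ qubits. Inserting an independent Clifford unitary on these qubits, we get
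\begin{align*}
\overline S_\alpha(\psi,\Phi_{k,m})&=\E\Big(S_\alpha(p_+,p_-)+\sum_\pm p_\pm^\alpha\,\overline S_\alpha(\psi_\pm,\Phi_{k,m-1})\Big)\\
&\ge v+\big(1+(1-\alpha)v\big)\,\E\,S_\alpha(p_+,p_-).
\end{align*}
The factor $1+(1-\alpha)v$ is a mean of traces of $\alpha$-th powers of states, so it is positive. For $0<\alpha<2$, all non-constant coefficients in the expansion of $S_\alpha(p_+,p_-)$ in powers of $\tau^2$ are negative. Hence this function is strictly concave in $\tau^2$, and
\[
S_\alpha(p_+,p_-)\ge(1-\tau^2)\,S_\alpha(\tfrac12,\tfrac12),
\]
with equality only for $\tau\in\{-1,0,1\}$. This is the octahedral interpolation of \cite{SloSzy16}. The resulting lower bound does not depend on $\psi$. It is attained by stabilizer states and, by \eqref{char}, by no other pure state.

Concavity extends the inequality to mixed states. If a mixed state were a minimizer, so would be every pure state in its support. There are infinitely many such states, so this is impossible outside the exceptional cases.
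\end{proof}

\begin{remark}
The interval $0<\alpha<2$ cannot be enlarged to the right. For $\alpha=2$ all pure states give the same value, since the Clifford group is a $2$-design. For $2<\alpha<3$, take $k=1<n$, and let $\tau$ be the length of the Bloch vector of the output. Then $\E\tau^2$ is the same for all pure inputs, and $\tau\in\{0,1\}$ for stabilizer inputs. But $S_\alpha$ is now strictly convex in $\tau^2$. So stabilizer states maximize the mean entanglement, and a generic orbit has a smaller value.
\end{remark}

\begin{remark}
Theorem~\ref{main} fails for two qudits of any odd prime dimension $p$, already for $\alpha=1$. Consider the orbit of $|\varphi\rangle|0\rangle$. With probability $2/(p^2+1)$ the image of the stabilizer of the second factor acts on a single qudit, and the state is a product. Otherwise its marginal spectrum is the outcome distribution of $|\varphi\rangle$ in a uniformly random one of the $p+1$ stabilizer bases. The mean entropy of this distribution equals $p\ln p/(p+1)$ for stabilizer $|\varphi\rangle$. For $p\ge5$ its Haar average $\sum_{j=2}^p1/j$ is smaller. For $p=3$ the state $(|1\rangle-|2\rangle)/\sqrt2$ gives the smaller value $\ln2$. Thus, among Clifford groups in prime local dimension, the discrepancy observed in \cite{SloSzy16} is absent exactly for qubits.
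\end{remark}

\section{The lowest Page curve and the Holevo capacity}\label{PAGE}

The minimum can now be computed by counting; the underlying distribution for stabilizer states is known \cite{DahPle06}. Put
\[
\delta(n,k):=\sum_{j=1}^k\frac{(-1)^{j-1}}{2^j-1}\prod_{i=0}^{j-1}\frac{4^{k-i}-1}{2^{n-i}+1}.
\]

\begin{corollary}\label{values}
For every $n$-qubit state $\rho$ and $0<k<n$,
\[
\overline S_1(\rho,\Phi_{k,0})\ge\big(k-\delta(n,k)\big)\ln2,
\]
with equality exactly for stabilizer states. Moreover, for all $k,m\ge0$ with $k+m\le n$,
\[
\chi(\widehat\Phi_{k,m})=\Big(\delta(n-m,k)+\sum_{i=n-m+1}^{n}\frac1{2^i+1}\Big)\ln2 .
\]
\end{corollary}

\begin{proof}
Modulo signs, the stabilizer group of a random stabilizer state is a uniformly random Lagrangian subspace of $\mathbb F_2^{2n}$. The entropy of $k$ qubits is $(k-N)\ln2$, where $N$ is the dimension of the intersection of this subspace with $\mathbb F_2^{2k}$. The space $\mathbb F_2^{2k}$ has $\prod_{i=0}^{j-1}(4^{k-i}-1)/(2^{i+1}-1)$ isotropic subspaces of dimension $j$. Each of them lies in the Lagrangian with probability $\prod_{i=0}^{j-1}(2^{n-i}+1)^{-1}$. The product of these two numbers is the mean of the Gaussian binomial coefficient $\binom Nj_2$. Euler's identity
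\[
N=\sum_{j\ge1}(-1)^{j-1}\binom Nj_2\,\prod_{i=1}^{j-1}(2^i-1)
\]
now gives $\E N=\delta(n,k)$. The second formula follows from \eqref{holevo} and the recursion in the proof of Theorem~\ref{channels}.
\end{proof}

For $n=m=1$ we recover the informational power $\frac13\ln2$ of the octahedral POVM \cite{SloSzy16}. For equal halves, dominated convergence gives
\[
\lim_{k\to\infty}\delta(2k,k)=\sum_{j=1}^\infty\frac{(-1)^{j-1}\,2^{-j(j-1)/2}}{2^j-1}\approx0.85018 .
\]
In Tab.~\ref{deficits} we compare the largest mean entanglement deficit of a Clifford orbit with two other quantities. The first is the deficit averaged over all pure states \cite{Pag93}. The second is the upper bound $\log_2\big(2\cdot4^k/(4^k+1)\big)$ obtained from the mean purity. The gap between the exact maximum and that bound does not close as the system grows.

\begin{table}[h]
\caption{Mean entanglement deficit, in bits, for two halves of $k$ qubits each (to four digits).}\label{deficits}
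\centering
\begin{tabular}{cccc}
\hline
$k$&Haar average&maximum over Clifford orbits&purity bound\\
\hline
1&0.5191&0.6000&0.6781\\
2&0.6693&0.7843&0.9125\\
3&0.7082&0.8335&0.9776\\
4&0.7181&0.8460&0.9944\\
$\infty$&0.7213&0.8502&1.0000\\
\hline
\end{tabular}
\end{table}

\end{document}
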